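# THE PRICE OF A ROLLING CONTRACT IN STOCHASTIC NON-LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Hanson [1] distinguished constraints which must hold for every value of the data from constraints which need hold only in expectation, and gave long term contracts as an example of the second kind. His problem reduces to deterministic problems linked by one constant multiplier. An expectation, however, cannot be audited. What can be enforced is that some weighted average of the last $L$ periods meets the requirement on every date, whatever the data turn out to be. We call the resulting increase in cost per period the *price* of the contract. This paper estimates the price for general weights, and finds weights which make it asymptotically least.

The data are independent with a known common distribution, and no convexity is assumed. We require a strictly feasible fallback activity, and a dual function which is twice continuously differentiable, with non-singular Hessian, at a positive optimal multiplier. The programme then enters the leading terms through a single positive constant $\gamma$. There are three results.

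(i) For any family of at most $L$ averages, with weights of Euclidean norm at most $(\log L)^{-2}$, the price is given within a factor $O(\log L)$ by a deterministic convex programme (Theorem 1).

(ii) For one such average, with transfer function $K$, the price is within a factor $O(\sqrt{\log L})$ of the root $\Pi$ of
$$\Pi=\frac{\gamma}{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{|K(\omega)|^2}{\Pi}\Big)\,d\omega .$$
It is asymptotically equal to $\Pi$ when the integral is insensitive to logarithmic changes in the denominator. Complete foresight reduces the price by at most a factor $O((\log L)^{3/2})$ (Theorem 2).

(iii) Among all non-negative weights on $L$ consecutive periods, the least price is
$$\Big(\frac{\gamma}{8}+o(1)\Big)\frac{(\log L)^2}{L},$$
and weights built from a Chebyshev polynomial attain it (Theorem 3). Equal weights are worse by a factor $L^{1/3+o(1)}$.

Earlier work has mainly concerned a single budget, audited once. Under regularity conditions like ours the total loss is then logarithmic in the horizon, as shown by Lueker [2] and Bray [4]; see also Li and Ye [3], and [5], [6] for degenerate problems. Berry and Gallager [7] and Neely [8] studied the cost of keeping a cumulative deficit small. Hosseini, Abbasi-Yadkori and Vakili [9] study learning under exact sliding-window constraints, measuring the loss against behaviour which obeys the same constraints. We know of no earlier formula for the price as a function of the weights, nor of a solution to the problem of choosing them.

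Several of the tools are classical. Linear decision rules with a safety margin go back to Charnes and Cooper [10]; here the rule is applied to the multiplier. That no non-linear policy does much better follows from a version of the level-one inequality of Boolean analysis [11]. Szegő's theorem [12] is used much as in the theory of noise shaping [13]. The extremal weights are a modification of those of Dolph [14].

## 2. Statement of the problem

Let the data $y$ have distribution $\psi$ on a Borel subset of a Euclidean space. After $y$ is observed an activity is chosen from
$$X(y)=\{x\in X_0: h(x,y)\ge 0\},$$
where $X_0$ is compact and may be finite. The cost $\phi(x,y)$, the vector $g(x,y)\in\mathbb R^r$ and the vector $h(x,y)$ are continuous in $x$ and Borel in $y$. We suppose that $\phi$ is bounded and that $|g|\le G$. Inequalities between vectors are componentwise, and superscripts denote components.

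A *rule* is a Borel function $x(y)\in X(y)$. The problem of [1] is to find a rule which will
$$\text{minimise } E\phi\quad\text{subject to}\quad Eg\ge0. \tag{1}$$
Let $v$ be its value. For $p\in\mathbb R^r$ put
$$m(p,y)=\min_{x\in X(y)}\{\phi(x,y)-p\cdot g(x,y)\},\qquad d(p)=E\,m(p,y),$$
and let $x(p,y)$ be a Borel choice of minimiser. Our $p$ is the negative of the multiplier in [1]. The following conditions are assumed throughout.

(A) There is a *safe* rule, for which every component of $g$ is at least some $\delta>0$ for all $y$.

(B) The function $d$ is twice continuously differentiable near a point $\lambda$ with positive components. Its gradient at $\lambda$ is zero, and its Hessian there is $-H^{-1}$ with $H$ positive definite.

(C) The vector $\zeta(y)=g(x(\lambda,y),y)$ is not almost surely zero.

Define
$$\gamma=E\,[\zeta\cdot H\zeta]>0 .$$
For example, let offers of value $y$, uniform on $[0,1]$, be accepted ($x=1$) or refused ($x=0$) subject to a quota $q\in(0,1)$. Then $\phi=-xy$, $g=q-x$, $\lambda=1-q$, $H=1$ and $\gamma=q(1-q)$.

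Now let $y_1,y_2,\dots$ be independent with distribution $\psi$. A *policy* chooses $x_t\in X(y_t)$ as a Borel function of $y_1,\dots,y_t$ and of an independent randomising variable. A *policy with foresight* may use the whole sequence of data. Write $\phi_t=\phi(x_t,y_t)$ and $g_t=g(x_t,y_t)$.

A *system of weights of memory $L$* is a vector $k=(k_0,\dots,k_{L-1})\ge0$ with sum 1. A *contract* is a non-empty family $\mathcal K$ of at most $L$ such systems. The problem to be studied is
$$\text{minimise}\quad J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E\phi_t \tag{2}$$
$$\text{subject to}\quad D_{k,t}=\sum_{n=0}^{L-1}k_ng_{t-n}\ge0\quad\text{almost surely, for all } t\ge L,\ k\in\mathcal K. \tag{3}$$
Let $V$ be the infimum over policies, and $W\le V$ the infimum over policies with foresight. The price is $V-v$. When $\mathcal K=\{k\}$ we also write $V_k$.

The symbols $\|\cdot\|$ and $*$ denote the $\ell^2$ norm and convolution of sequences. A contract is *diffuse* if $\|k\|\le(\log L)^{-2}$ for all its members. Positive constants $c,C$ may change from line to line. These constants, and all terms $o(1)$ as $L\to\infty$, depend on the programme but not on the contract.

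## 3. The deterministic equivalent

A *filter* is a real sequence $S=(S_n)_{n\in\mathbb Z}$ in $\ell^2$ with $S_0=1$. It is *causal* if $S_n=0$ for $n<0$. Write $\|S-1\|^2=\sum_{n\neq0}S_n^2$. For $\theta>0$ consider the convex programme
$$\Phi(\theta)=\inf_{S\text{ causal}}\Big\{\frac\gamma2\|S-1\|^2+\theta\max_{k\in\mathcal K}\|k*S\|\Big\}. \tag{4}$$
The first term will be the cost of reacting to past fluctuations, and the second the cost of a margin against the fluctuations which remain.

Since $\|k*S\|\ge\|k\|-\|S-1\|$ and $\|k\|\ge L^{-1/2}$, we have
$$\min\Big\{\frac{\gamma}{8L},\frac{\theta}{2\sqrt L}\Big\}\le\Phi(\theta)\le\theta\max_{k\in\mathcal K}\|k\|. \tag{5}$$

Define the *reduced cost*
$$\ell(x,y)=\phi(x,y)-\lambda\cdot g(x,y)-m(\lambda,y)\ge0 .$$

**LEMMA 1.** (a) $E\zeta=0$, and every rule satisfies $E\phi=v+E\ell+\lambda\cdot Eg$.

(b) For $u$ near zero there is a multiplier $p(u)$, continuous in $u$, such that the rule $x(p(u),\cdot)$ has $Eg=u$ and
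$$E\ell=f(u)=\tfrac12u\cdot Hu+o(|u|^2).$$
Every rule with $Eg=u$ has $E\ell\ge f(u)$.

(c) For each small $\eta>0$ there is $c_\eta>0$ such that every rule with $|Eg|>\eta$ has $E\ell\ge c_\eta|Eg|$.

(d) Every rule satisfies $E|g-\zeta|\le C(E\ell)^{1/2}$.

**PROOF.** For all $p$ and all $x\in X(y)$,
$$\ell\ge(p-\lambda)\cdot g+m(p,y)-m(\lambda,y), \tag{6}$$
with equality at $x=x(p,y)$. The vector $-Eg(x(p,y),y)$ is a supergradient of the concave function $d$ at $p$, so it equals $\nabla d(p)$ near $\lambda$. In particular $E\zeta=0$.

Every rule has $E\phi=d(\lambda)+E\ell+\lambda\cdot Eg$. Hence $x(\lambda,\cdot)$ solves (1) and $v=d(\lambda)$, which proves (a).

Let $p(u)=\lambda+Hu+o(|u|)$ be the local inverse of $-\nabla d$. The expectation of (6) at $p=p(u)$ gives (b), with $f(u)=(p(u)-\lambda)\cdot u+d(p(u))-d(\lambda)$.

With $p=\lambda+\tau Eg/|Eg|$ and $\tau$ small, the same expectation gives $E\ell\ge\tau|Eg|-C\tau^2$. Taking $\tau=\eta/2C$ proves (c).

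Finally put $e(p,y)=m(\lambda,y)-(p-\lambda)\cdot\zeta-m(p,y)$. This is non-negative, and its mean is $d(\lambda)-d(p)\le C|p-\lambda|^2$ near $\lambda$. Inequality (6) reads $(p-\lambda)\cdot(g-\zeta)\le\ell+e(p,y)$. Let $p-\lambda$ be plus and minus $\tau$ times the $j$th unit vector. We obtain
$$\tau E|g^j-\zeta^j|\le E\ell+C\tau^2 .$$
The choice $\tau=(E\ell)^{1/2}$, or $\tau\to0$ if $E\ell=0$, proves (d) when $E\ell$ is small. Otherwise (d) follows from boundedness. ∎

The next lemma extracts a good filter from any good policy, however non-linear.

**LEMMA 2.** Let $0<\varepsilon<1$ and let $L$ be sufficiently large. Suppose that a policy with foresight satisfies (3) and has $J-v\le\Delta$, where
$$L^{-2}\le\Delta\le(\log L)^{-3/2}.$$
Then there is a filter $S$ with
$$\frac\gamma2\|S-1\|^2\le(1+\varepsilon)\Delta,\qquad \|k*S\|\le C\Delta\sqrt{\log L}\quad(k\in\mathcal K). \tag{7}$$
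If the policy does not use foresight, then $S$ is causal.

**PROOF.** For uniformly bounded random variables $Z_t$, let $\langle Z_t\rangle$ be the limit of $T^{-1}\sum_{t\le T}EZ_t$ along a fixed free ultrafilter. This average is linear, positive and invariant under shifts of $t$. Finitely many undefined terms may be ignored.

Write $\ell_t=\ell(x_t,y_t)$ and $\zeta_t=\zeta(y_t)$. By Lemma 1(a),
$$\langle\ell_t\rangle+\lambda\cdot\langle g_t\rangle\le\Delta .$$
Also $\langle g_t\rangle=\langle D_{k,t}\rangle$, the vector $D_{k,t}$ is non-negative, and $\lambda$ has positive components. Therefore
$$\langle\ell_t\rangle\le\Delta,\qquad\langle|D_{k,t}|\rangle\le C\Delta. \tag{8}$$

Condition on the randomising variable and on all the data except $y_t$. Then $x_t$ becomes a rule, to which Lemma 1 applies. Let $u_t$ be the corresponding conditional mean of $g_t$. Write $u_t=u_t'+u_t''$, where $u_t'=u_t$ if $|u_t|\le\eta$ and $u_t'=0$ otherwise. If $\eta$ is small enough in terms of $\varepsilon$, then (8), Lemma 1 and Jensen's inequality give
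$$\langle u_t'\cdot Hu_t'\rangle\le(2+\varepsilon)\Delta,\qquad\langle|u_t''|\rangle\le\Delta/c_\eta,\qquad\langle|g_t-\zeta_t|\rangle\le C\sqrt\Delta. \tag{9}$$

Let $B=H^{1/2}$ and $\gamma_j=E((B\zeta)^j)^2$, so that $\sum_j\gamma_j=\gamma$. By the first part of (9) there is an index $j$ with $\gamma_j>0$ and
$$\langle((Bu_t')^j)^2\rangle\le(2+\varepsilon)\Delta\,\gamma_j/\gamma. \tag{10}$$
Fix this $j$ and put $\xi_t=(B\zeta_t)^j$. These variables are independent and bounded, with mean zero and variance $\gamma_j$.

For a real process $Z_t$ with $|Z_t|\le C$, define a sequence $\widehat Z$ by $\widehat Z_n=\gamma_j^{-1}\langle Z_t\xi_{t-n}\rangle$. We claim that
$$\|\widehat Z\|^2\le\langle Z_t^2\rangle/\gamma_j,\qquad\|\widehat Z\|\le C\sqrt{\log L}\,\langle|Z_t|\rangle+L^{-2}. \tag{11}$$
Let $(a_n)$ be a finitely supported unit vector and put $Y_t=\sum a_n\xi_{t-n}$. Then $\sum a_n\widehat Z_n=\langle Z_tY_t\rangle/\gamma_j$ and $EY_t^2=\gamma_j$. The first inequality follows from that of Cauchy and Schwarz. For the second, Hoeffding's inequality gives $P(|Y_t|>z)\le2e^{-cz^2}$, and
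$$\langle Z_tY_t\rangle\le z\langle|Z_t|\rangle+C\sup_tE\big[|Y_t|;\,|Y_t|>z\big].$$
It remains to take for $z$ a large constant multiple of $\sqrt{\log L}$.

Let $\widetilde S$ be the sequence $\widehat Z$ belonging to $Z_t=(Bg_t)^j$. It lies in $\ell^2$ by (11), and has the following four properties.

First, $\widetilde S_0=1+O(\sqrt\Delta)$, by the last part of (9).

Second, for $n\ne0$ the variable $\xi_{t-n}$ is fixed by the conditioning above, so $g_t$ may be replaced by $u_t$ in the definition of $\widetilde S_n$. Apply the first inequality of (11) to $(Bu_t')^j$, and the second to $(Bu_t'')^j$. By (9) and (10),
$$\Big(\sum_{n\ne0}\widetilde S_n^2\Big)^{1/2}\le\Big(\frac{(2+\varepsilon)\Delta}{\gamma}\Big)^{1/2}+C_\varepsilon\Delta\sqrt{\log L}.$$
The last term is $o(\sqrt\Delta)$, because $\Delta\log L\to0$.

Third, by shift invariance $k*\widetilde S$ is the sequence $\widehat Z$ belonging to $Z_t=(BD_{k,t})^j$. By (8) and (11) its norm is at most $C\Delta\sqrt{\log L}$.

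Fourth, in the absence of foresight $g_t$ is independent of $\xi_{t-n}$ for $n<0$, so that $\widetilde S_n=0$ for such $n$.

Hence $S=\widetilde S/\widetilde S_0$ has the required properties. ∎

**THEOREM 1.** Assume (A), (B) and (C), and put $C_1=9G\sum_j\lambda^j$. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all sufficiently large $L$ and every diffuse contract of memory $L$,
$$(1-\varepsilon)\,\Phi\big(c_\varepsilon/\sqrt{\log L}\big)\le V-v\le(1+\varepsilon)\,\Phi\big(C_1\sqrt{\log L}\big). \tag{12}$$
The first inequality also holds for any contract, diffuse or not, with $V-v<(\log L)^{-3/2}$.

Since $\Phi(\mu\theta)\le\mu\Phi(\theta)$ for $\mu\ge1$, the two bounds differ by a factor $O(\log L)$ for fixed $\varepsilon$.

**PROOF.** *Lower bound.* For a diffuse contract with $V-v\ge(\log L)^{-3/2}$, the inequality follows from (5). In the remaining cases take any feasible policy with $J-v<(\log L)^{-3/2}$, and apply Lemma 2 with $\Delta=\max\{J-v,L^{-2}\}$ and with $\varepsilon/2$ in place of $\varepsilon$. For small enough $c_\varepsilon$, (7) gives
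$$\Phi(c_\varepsilon/\sqrt{\log L})\le(1+\varepsilon)\Delta .$$
By (5) the left side is at least $\gamma/8L$, so $\Delta=J-v$. Now let $J$ decrease to $V$.

*Upper bound.* Choose a causal filter $S$ which attains $\Phi(C_1\sqrt{\log L})$ within a factor $1+o(1)$. Put
$$s=\|S-1\|,\qquad b=\max_{k\in\mathcal K}\|k*S\|,\qquad R=9G\sqrt{\log L},\qquad a=Rb\,(1,\dots,1).$$
By (5) and diffuseness, both $Rs$ and $Rb$ tend to zero.

Divide time into cycles. Each cycle consists of $L$ periods in which the safe rule is used, followed by $L^3$ working periods, numbered $t=1,\dots,L^3$ within the cycle. We construct vectors $\eta_1,\eta_2,\dots$, and write $\eta^{[t]}$ for the sequence $\eta_1,\dots,\eta_t$ extended by zeros in both directions.

In working period $t$ calculate
$$u_t=a+(S*\eta^{[t-1]})_t. \tag{13}$$
Take as trial activity $x(p(u_t),y_t)$, and let $\eta_t$ be its value of $g$ minus $u_t$. The trial activity is adopted if the following test is passed, where $|\cdot|_\infty$ is the maximum norm:
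$$|(S*\eta^{[t]})_{t'}|_\infty\le Rs\qquad(t<t'\le t+L), \tag{14}$$
$$|(k*S*\eta^{[t]})_{t'}|_\infty\le Rb\qquad(t\le t'\le t+L,\ k\in\mathcal K). \tag{15}$$
At the first failure the safe rule is used instead, and it is kept for the rest of the cycle. The vector $\eta_t$ of the failed trial is retained in the analysis, and all later ones are set to zero.

The test holds trivially at $t=0$. Whenever a trial is made, (14) at $t-1$ shows that $u_t=o(1)$. Thus $p(u_t)$ is defined, and the policy uses no foresight.

To verify (3), let $\tau\ge0$ be the last working period in which a trial activity is adopted. We have
$$g_t\ge a+(S*\eta^{[\tau]})_t\qquad(-L<t\le\tau+L). \tag{16}$$
For $1\le t\le\tau$ this is an equality, by (13). All the other periods in this range are safe, whether they lie in this cycle or at the start of the next. For them the components of the right side are at most $Rb+Rs<\delta$, by (14).

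Average (16) with the weights $k$, and apply (15) at time $\min\{t,\tau\}$. This gives $D_{k,t}\ge0$ for $1\le t\le\tau+L$. Every complete window not covered in this way in some cycle contains only safe periods. So (3) holds for all values of the data.

It remains to estimate the cost. By Lemma 1(b) the $\eta_t$ are martingale differences, bounded by $2G$. The coefficients of the sums in (14) and (15) have norms at most $s$ and $b$ respectively. By the Azuma–Hoeffding inequality, each scalar condition fails with probability at most
$$2\exp(-R^2/8G^2)\le2L^{-10}.$$
There are $O(L^5)$ conditions in a cycle, so the probability of any failure is at most $L^{-4}$.

By Lemma 1(b) and (d), the conditional mean of $\eta_t\cdot H\eta_t$ is $\gamma+o(1)$ when a trial is made. Otherwise it is zero. Use (13) to define $u_t$ in all working periods, including those after a failure. Then $|u_t|\le CL^{3/2}$, and the orthogonality of martingale differences gives
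$$Eu_t=a,\qquad E[u_t\cdot Hu_t]\le a\cdot Ha+(\gamma+o(1))s^2 .$$
The conditional expected cost of a trial activity is $v+f(u_t)+\lambda\cdot u_t$. Failures alter the expected cost in any period by $O(L^{3/2}L^{-4})$, and the opening safe periods alter the average by $O(L^{-2})$. Since $a\cdot Ha=o(\lambda\cdot a)$ and $\lambda\cdot a=C_1b\sqrt{\log L}$,
$$J-v\le(1+o(1))\Big(\frac\gamma2s^2+C_1b\sqrt{\log L}\Big)+O(L^{-2}).$$
The last term is absorbed by (5). ∎

Outside the safe periods, this policy simply solves the deterministic problem of minimising $\phi-p\cdot g$ subject to $h\ge0$. The constant multiplier of [1] is replaced by one which follows a linear filter of past fluctuations.

## 4. The price of a single average

Let $\mathcal K=\{k\}$, and define
$$K(\omega)=\sum_nk_ne^{in\omega},\qquad I(\rho)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{|K(\omega)|^2}{\rho}\Big)d\omega\quad(\rho>0).$$
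The quantity $I(\rho)/2$ is Shannon's information rate for white Gaussian noise of unit variance, passed through the average and observed with independent Gaussian errors of variance $\rho$.

The function $I$ is continuous and decreasing. So for each $t>0$ there is a unique positive root $\Pi(t)$ of
$$\Pi(t)=\frac\gamma2\,I\big(t\,\Pi(t)\big), \tag{17}$$
and $P\ge\frac\gamma2I(tP)$ holds if and only if $P\ge\Pi(t)$. Write $\Pi=\Pi(1)$.

Concavity of the logarithm and the bound $|K|\le1$ give
$$\|k\|^2\log(1+1/\rho)\le I(\rho)\le\|k\|^2/\rho,\qquad I(\rho/\mu)\le\mu I(\rho)\quad(\mu\ge1).$$
Consequently
$$\Pi\ge c/L,\qquad\Pi(t)\le\|k\|\sqrt{\gamma/2t},\qquad\Pi(t)\le\Pi(t/\mu)\le\sqrt\mu\,\Pi(t). \tag{18}$$

**THEOREM 2.** Assume (A), (B) and (C). For each $\varepsilon\in(0,1)$ there is $M\ge1$ such that, for all sufficiently large $L$ and every diffuse $k$ of memory $L$,
$$(1-\varepsilon)\,\Pi(M\log L)\le V_k-v\le(1+\varepsilon)\,\Pi\Big(\frac1{M\log L}\Big). \tag{19}$$
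The first inequality also holds for any $k$ with $V_k-v<(\log L)^{-3/2}$. For diffuse $k$ and large $L$,
$$\frac{c\,\Pi}{\sqrt{\log L}}\le V_k-v\le C\,\Pi\sqrt{\log L},\qquad W-v\ge\frac{c\,\Pi}{\log L}. \tag{20}$$
If, along a sequence of diffuse weights with $L\to\infty$,
$$I\big(\Pi/(\log L)^2\big)\sim I\big(\Pi(\log L)^2\big), \tag{21}$$
then $V_k-v\sim\Pi$.

**PROOF.** Szegő's theorem [12] states the following. If $w$ is a positive, continuous, even function on the circle, then the minimum over causal filters of
$$\frac1{2\pi}\int_{-\pi}^{\pi}w(\omega)\Big|\sum_nS_ne^{in\omega}\Big|^2d\omega$$
exists and equals the geometric mean of $w$. With $w=1+|K|^2/\rho$ this becomes
$$\min_{S\text{ causal}}\Big\{\|S-1\|^2+\frac{\|k*S\|^2}{\rho}\Big\}=e^{I(\rho)}-1. \tag{22}$$

For the lower bound put $\theta=c_\varepsilon/\sqrt{\log L}$ and $t=M\log L$. Let $P>\Phi(\theta)$, and take a causal filter whose objective in (4) is at most $P$. By (22) with $\rho=tP$,
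$$\frac\gamma2I(tP)\le P+\frac{\gamma P}{2\theta^2t}\le(1+\varepsilon)P,$$
provided $M\ge\gamma/(2\varepsilon c_\varepsilon^2)$. As $I$ is decreasing, it follows that $\Pi(t)\le(1+\varepsilon)P$. Hence $\Pi(t)\le(1+\varepsilon)\Phi(\theta)$.

For the upper bound put $t=1/(M\log L)$ and $\rho=t\Pi(t)$. Then $I(\rho)=2\Pi(t)/\gamma$, which tends to zero by (18). The minimiser in (22) satisfies
$$\|S-1\|^2\le(1+o(1))\frac{2\Pi(t)}\gamma,\qquad\|k*S\|^2\le(1+o(1))\frac{2t\,\Pi(t)^2}\gamma .$$
Therefore
$$\Phi(C_1\sqrt{\log L})\le(1+o(1))\Big(1+C_1\sqrt{2/(\gamma M)}\Big)\Pi(t).$$
Theorem 1 now gives (19), when $M$ is large and $\varepsilon$ is renamed. The first part of (20) follows by (18).

For $t\ge1$, (17) and (18) give $\Pi(t)\ge\frac\gamma2I(t\Pi)$ and $\Pi(1/t)\le\frac\gamma2I(\Pi/t)$. So (19) and (21) imply $V_k-v\sim\Pi$.

It remains to treat foresight. Put
$$N(\rho)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|K|^2}{\rho+|K|^2}\,d\omega,$$
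so that the mean of $1/w$ is $1-N(\rho)$. The Fourier series of any filter, causal or not, has mean 1. The Cauchy–Schwarz inequality therefore gives
$$\|S-1\|^2+\frac{\|k*S\|^2}{\rho}\ge\frac1{1-N(\rho)}-1\ge N(\rho). \tag{23}$$
Also $\log(1+z)\le(1+\log(1+z))\,z/(1+z)$ for $z\ge0$. Thus $I(\rho)\le3N(\rho)\log L$ when $\rho\ge L^{-2}$ and $L$ is large.

Take a feasible policy with foresight. By (18) we may suppose that $J-v\le(\log L)^{-3/2}$, since otherwise the required bound on $J-v$ is immediate. Put $\Delta=\max\{J-v,L^{-2}\}$ and $\rho=\Delta\log L$. Lemma 2 and (23) give $N(\rho)\le C\Delta$. Hence $\frac\gamma2I(\rho)\le C\rho$, where we may take $C\ge1$, and so $\Pi\le C\Delta\log L$. Since $\Pi\ge c/L$, we must have $\Delta=J-v$. This completes (20). ∎

Two examples show the range of the formula.

*Repeated equal weights.* Fix an integer $\beta\ge1$, and let $k$ be the $\beta$-fold convolution of equal weights on $n$ periods. Then $L=\beta(n-1)+1$, and $\beta=1,2$ give the flat and triangular windows. Here
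$$|K(\omega)|=\Big|\frac{\sin(n\omega/2)}{n\sin(\omega/2)}\Big|^\beta .$$
This is at most $(\pi/n|\omega|)^\beta$, and at least $(n|\omega|)^{-\beta}$ wherever $|\sin(n\omega/2)|\ge\frac12$. It follows that $I(\rho)$ has exact order $\rho^{-1/2\beta}/L$ for $n^{-2\beta}\le\rho\le c$. By (19), with constants depending on $\beta$,
$$c\,(L^{2\beta}\log L)^{-1/(2\beta+1)}\le V_k-v\le C\,(L^{2\beta}/\log L)^{-1/(2\beta+1)}. \tag{24}$$
The flat window thus costs $L^{-2/3+o(1)}$ and the triangular window $L^{-4/5+o(1)}$. In this example (21) fails, and we do not remove the logarithmic factors.

*Binomial weights.* Let $k_j=2^{-n}\binom nj$ and $L=n+1$. These weights are diffuse, with effective width of order $\sqrt n$. We have $|K|^2=\cos^{2n}(\omega/2)\le e^{-n\omega^2/4}$, and the exponent is asymptotically exact near zero. Use $\log(1+z)=\log^+z+O(\min\{1,z\})$. For $\rho=n^{-1/2+o(1)}$ this gives
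$$I(\rho)\sim\frac1{2\pi}\int\Big(\log\frac1\rho-\frac{n\omega^2}4\Big)^+d\omega=\frac{4\,(\log(1/\rho))^{3/2}}{3\pi\sqrt n}.$$
So $\Pi=n^{-1/2+o(1)}$, condition (21) holds, and
$$V_k-v\sim\frac{\gamma\,(\log n)^{3/2}}{3\pi\sqrt{2n}} .$$

## 5. The cheapest contract

By Theorem 2, the choice of weights becomes an extremal problem for polynomials. The following inequality is obtained by the classical method of harmonic majorisation; see [15].

**LEMMA 3.** Let $0<\rho<1$ and $\Lambda=\frac12\log(1/\rho)$. Every system of weights of memory $L$ satisfies
$$I(\rho)\ge\frac{\Lambda^2}{L}\Big(1-\frac{4\Lambda}L\Big).$$

**PROOF.** Put $\tau=(L-1)/2$, and for complex $z$ define
$$F(z)=\Lambda+\log|e^{-i\tau z}K(z)| .$$
This function is subharmonic, with $F(0)=\Lambda$ and $F(z)\le\Lambda+\tau|\operatorname{Im}z|$.

For $\alpha>0$, slit the plane along the real half-lines $|x|\ge\alpha$. In the slit plane the function $\operatorname{Re}\sqrt{\alpha^2-z^2}$ is harmonic, vanishes on the slits, and is at least $|\operatorname{Im}z|$. These facts are seen by putting $z=\alpha\sin z'$ with $|\operatorname{Re}z'|<\pi/2$. Hence $F-\tau\operatorname{Re}\sqrt{\alpha^2-z^2}$ is subharmonic and bounded above there.

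Harmonic measure at the origin is the image of the arcsine law on $[-1,1]$ under $x\mapsto\alpha/x$. The maximum principle therefore gives
$$\Lambda\le\tau\alpha+\int_{|x|>\alpha}F^+(x)\,\frac{\alpha\,dx}{\pi|x|\sqrt{x^2-\alpha^2}} .$$
Average this inequality over $\alpha$ uniformly distributed in $(0,\alpha_0)$. The result is
$$\Lambda\le\frac{\tau\alpha_0}2+\int_{-\infty}^\infty F^+\nu\,dx,$$
where
$$\nu(x)=\frac{|x|-\sqrt{(x^2-\alpha_0^2)^+}}{\pi\alpha_0|x|}\le\min\Big\{\frac1{\pi\alpha_0},\frac{\alpha_0}{\pi x^2}\Big\}.$$
On the real line $F^+\le\Lambda$, so the range $|x|>\pi$ contributes at most $\Lambda\alpha_0$. Also $I(\rho)\ge\pi^{-1}\int_{-\pi}^\pi F^+dx$. Thus
$$I(\rho)\ge\alpha_0\Big(\Lambda-\frac{L\alpha_0}4-\Lambda\alpha_0\Big).$$
Take $\alpha_0=2\Lambda/L$. ∎

To describe the extremal weights, put
$$n_0=\lfloor L/\log L\rfloor,\qquad n=L-n_0,\qquad\Lambda=\tfrac12\log L+2\log\log L,\qquad\alpha=\Lambda/n .$$
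Let $T_n$ be the Chebyshev polynomial, and let $Q(\omega)=n_0^{-1}\sum_{j=0}^{n_0-1}e^{ij\omega}$. Define $k^*$ by
$$K^*(\omega)=e^{in\omega/2}\,\frac{T_n(\cosh\alpha\,\cos(\omega/2))}{\cosh\Lambda}\,Q(\omega). \tag{25}$$
These are Dolph's weights followed by a short flat average. They do not depend on the programme.

**THEOREM 3.** Assume (A), (B) and (C). For large $L$, (25) defines a diffuse system of weights of memory $L$. As $L\to\infty$,
$$\inf_k\,(V_k-v)\ \sim\ V_{k^*}-v\ \sim\ \frac\gamma8\,\frac{(\log L)^2}{L},$$
where the infimum is over all systems of weights of memory $L$.

**PROOF.** *Lower bound.* Fix $\varepsilon\in(0,\frac12)$, and let $M$ be as in Theorem 2. It is enough to consider weights with $V_k-v\le\gamma(\log L)^2/L$. For these the first inequality of (19) applies, so that $\Pi(M\log L)\le2\gamma(\log L)^2/L$.

For large $L$ the argument of $I$ in (17), with $t=M\log L$, is therefore at most $\rho_1=(\log L)^4/L$. By Lemma 3,
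$$V_k-v\ge(1-\varepsilon)\frac\gamma2I(\rho_1)\ge(1-\varepsilon-o(1))\frac{\gamma(\log L)^2}{8L},$$
uniformly in $k$.

*Admissibility of $k^*$.* Differentiation and multiplication by $x$ both preserve the class of non-negative combinations of Chebyshev polynomials. By Taylor's formula,
$$T_n(x\cosh\alpha)=\sum_j\frac{(\cosh\alpha-1)^j}{j!}\,x^jT_n^{(j)}(x)$$
belongs to this class. By parity it involves only $T_n,T_{n-2},\dots$.

Hence the factor of $Q$ in (25) is a polynomial of degree $n$ in $e^{i\omega}$ with non-negative coefficients. It equals 1 at $\omega=0$, because $T_n(\cosh\alpha)=\cosh\Lambda$. So $k^*$ is a system of weights of memory $n+n_0=L$. Moreover $|K^*|\le|Q|$, which gives $\|k^*\|^2\le1/n_0$, and $k^*$ is diffuse.

*Upper bound.* Put $\rho_2=e^{-2\Lambda}=1/(L(\log L)^4)$. Then
$$|K^*|^2/\rho_2\le4\,T_n(\cosh\alpha\,\cos(\omega/2))^2\,|Q|^2 .$$
Where the argument of $T_n$ is at most 1, we have $|T_n|\le1$. These frequencies contribute at most $4/n_0=O(\log L/L)$ to $I(\rho_2)$.

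At the other frequencies in $[-\pi,\pi]$ write $\cosh\alpha\,\cos(\omega/2)=\cosh\sigma$, with $0<\sigma\le\alpha$. Since $\alpha\to0$,
$$(1-\alpha^2)\frac{\sigma^2}2\le\log\cosh\sigma=\log\cosh\alpha+\log\cos\frac\omega2\le\frac{\alpha^2}2-\frac{\omega^2}8 .$$
Thus $|\omega|\le2\alpha$ and $\sigma\le(1+o(1))\sqrt{\alpha^2-\omega^2/4}$. Also $T_n(\cosh\sigma)\le e^{n\sigma}$. These frequencies therefore contribute at most
$$\frac1{2\pi}\int_{-2\alpha}^{2\alpha}\Big(\log5+(2+o(1))\,n\sqrt{\alpha^2-\omega^2/4}\Big)d\omega=(1+o(1))\,n\alpha^2+O(\alpha).$$
Since $n\alpha^2=\Lambda^2/n$, we conclude that
$$I(\rho_2)\le(1+o(1))\frac{(\log L)^2}{4L}.$$

Let $t=1/(M\log L)$. If $t\Pi(t)\ge\rho_2$, then $\Pi(t)\le\frac\gamma2I(\rho_2)$ by (17). Otherwise $\Pi(t)<M/(L(\log L)^3)$. In either case (19) gives
$$V_{k^*}-v\le(1+\varepsilon+o(1))\frac{\gamma(\log L)^2}{8L}.$$
As $\varepsilon$ is arbitrary, the theorem follows. ∎

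Further averages can only increase the price, so the same lower bound holds for every contract of memory $L$. Comparison with (24) shows that equal weights cost $L^{1/3+o(1)}$ times the least possible price. In the quota example of Section 2, that least price is asymptotic to $q(1-q)(\log L)^2/(8L)$.
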